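# Importance sampling over time steps for online planning under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online planners for partially observable Markov decision processes (POMDPs) use sampling to avoid enumerating states and observations, but their general guarantees require a search that is exponential in the horizon $D$. This paper shows that importance sampling removes that cost when each action and each observation has a small effect. We assume a bounded reward and an importance distribution that ignores the actions and draws observations independently of the states. Its quality is measured by a product $\Lambda$ of worst-case, one-step second-moment terms. Our planner branches on actions only at randomly sampled time steps and reweights their effects. It is $\epsilon$-optimal among all history-dependent policies. For a fixed number of actions, it uses $2^{\tilde O(\Lambda/\epsilon^2)}D^{O(\log(\Lambda/\epsilon))}$ operations and model calls, regardless of the state and observation spaces. Bounded $\Lambda$ therefore gives a polynomial-time approximation scheme. Under the randomized exponential time hypothesis, neither the power of $\Lambda$ nor the power of $1/\epsilon$ in the first exponent can be lowered, and a bound on the weights of whole trajectories cannot replace the bound on $\Lambda$.

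**Keywords**

Planning under uncertainty, POMDP, importance sampling, approximation scheme

## 1. Introduction

A robot with noisy actuators and sensors makes many small decisions and receives many weak pieces of evidence. One command or reading changes little, but together they determine whether the task succeeds. The POMDP models this situation. It is intractable in general, even approximately (Lusena et al., 2001; Papadimitriou and Tsitsiklis, 1987).

Sampling removes part of the difficulty. DESPOT (Somani et al., 2013) plans on $K$ sampled scenarios and is near-optimal when a small near-optimal policy exists. Luo et al. (2019) introduced IS-DESPOT, which draws the scenarios from an importance distribution, and reported substantial experimental gains. Their analysis shows that the guarantee survives reweighting, with the error term multiplied by a worst-case weight $W_{\max}\ge1$. It does not show that planning becomes easier. The tree still has size $O(|A|^DK)$, where $A$ is the action set, and the error still depends on the size of the optimal policy.

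We ask whether a good importance distribution can make the search itself tractable. We consider *passive* distributions, which ignore the actions and generate observations independently of the states. The quantity $\Lambda$, a second-moment counterpart of $W_{\max}$, measures how well such a distribution fits the model. Standard importance sampling evaluates *one* policy to accuracy $\epsilon$ with $O(\Lambda/\epsilon^2)$ scenarios. We prove that, to optimize over *all* policies, it is enough to branch at $\tilde O(\Lambda/\epsilon^2)$ of the $D$ time steps. Here $\tilde O$ hides logarithmic factors.

The resulting algorithm, *sampled-time search* (STS), runs in polynomial time for fixed $\Lambda$ and $\epsilon$ (Section 3). It needs a finite action set, a bounded reward and computable importance weights. It does not need a compact policy, mixing, observability or smoothness. In particular, it applies to discretized partially observed diffusions in any dimension, over a fixed duration, when control and sensing are bounded relative to the noise (Section 4). Conditional lower bounds show that the exponent $\Lambda/\epsilon^2$ has the right power of each parameter (Section 5).

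## 2. Background

### 2.1. POMDP preliminaries

The state and observation spaces $S$ and $Z$ are standard Borel spaces. The action set $A$ is finite, and $|A|,D\ge2$. The initial state is $s_0\sim b_0$. At step $t=1,\dots,D$, the agent chooses an action $u_t$, the state moves to $s_t\sim T_t(\cdot|s_{t-1},u_t)$, and the agent observes $z_t\sim O_t(\cdot|s_t)$. We write $x=(s_0,\dots,s_D)$, $u=(u_1,\dots,u_D)$ and $z=(z_1,\dots,z_D)$.

The total reward is a measurable function $f(x)\in[-1,1]$ of the state path. This includes normalized discounted sums of state rewards. Section 4.2 treats action costs.

A policy $\pi$ may be randomized and may use the whole history of actions and observations. Its value is $V_\pi=\mathbb E_\pi f(x)$. It is *$\epsilon$-optimal* if $V_\pi\ge\sup_{\pi'}V_{\pi'}-\epsilon$. Throughout, $0<\epsilon\le1/2$.

### 2.2. Importance sampling

A *passive importance distribution* consists of transition kernels $q_t(\cdot|s)$ and observation distributions $\nu_t$ for which the densities

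$$1+\delta_t^a(s,s')=\frac{dT_t(\cdot|s,a)}{dq_t(\cdot|s)}(s'),\qquad \ell_t(s,z_t)=\frac{dO_t(\cdot|s)}{d\nu_t}(z_t)$$

exist. For example, $q_t$ may be the transition under a uniformly random action. We write $x\sim q$ for the path generated by $b_0,q_1,\dots,q_D$, and $z\sim\nu$ for independent draws $z_t\sim\nu_t$.

Let $\beta_t>0$ and $\alpha_t\ge0$ be known numbers such that, for every $s$,

$$\sum_{a\in A}\mathbb E_{s'\sim q_t(\cdot|s)}\big[\delta_t^a(s,s')^2\big]\le\beta_t,\qquad \mathbb E_{z_t\sim\nu_t}\big[\ell_t(s,z_t)^2\big]\le1+\alpha_t. \tag{1}$$

Thus $\beta_t$ bounds the influence of one action, and $\alpha_t$ bounds the information in one observation. Define

$$W=\prod_{t=1}^D(1+\alpha_t),\qquad \Gamma=\prod_{t=1}^D(1+2\beta_t),\qquad \Lambda=W\Gamma. \tag{2}$$

Under every policy, the trajectory weight has second moment at most $\Lambda$. If all the one-step ratios $1+\delta_t^a$ and $\ell_t$ are at most $w$, with $w>1$, we can take $\Lambda\le(w^D)^{2|A|+1}$. The number $w^D$ is the passive analogue of $W_{\max}$.

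Put

$$F(x,z)=f(x)\prod_t\ell_t(s_t,z_t),\qquad J(z,u)=\mathbb E_{x\sim q}\Big[F(x,z)\prod_t(1+\delta_t^{u_t})\Big].$$

A change of measure gives

$$V_\pi=\mathbb E\,J(z,u), \tag{3}$$

where $z\sim\nu$ and $u$ is the sequence of actions that $\pi$ takes when shown $z$.

We assume that we can sample from $b_0,q_t,\nu_t$ and evaluate $f,\delta_t^a,\ell_t$. Each such call, coin toss and arithmetic operation has unit cost.

### 2.3. Related work

Sparse sampling (Kearns et al., 2002) makes planning independent of the number of states, at a cost exponential in $D$. Lim et al. (2023) extend it to POMDPs with weighted particles, under a bound on observation likelihood ratios. Their search also has depth $D$. We use sparse sampling as a subroutine, on a tree whose depth is bounded independently of $D$.

Faster POMDP algorithms are known under mixing (Kara and Yüksel, 2022), observability (Golowich et al., 2022) or decodability (Dobson et al., 2026). These conditions allow the agent to forget the distant past. Ours allows the initial state and the earliest actions to matter until the end. The quasipolynomial bound of Golowich et al. has an exponent proportional to $\gamma^{-4}$, or $\gamma^{-2}$ in a variant, where $\gamma$ is the observability constant. A sensor with $\alpha_t=O(1/D)$ has $\gamma=O(D^{-1/2})$, so these bounds are exponential in our regime.

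Fully observed problems admit stronger results, through graph-structured sampling (Lev-Yehudi and Indelman, 2026) or nonlinear Monte Carlo methods (Hutzenthaler et al., 2022). For partially observed diffusions, identity (3) is the classical reference-measure formulation (Fleming and Pardoux, 1982). Recent work justifies finite-model and particle approximations of such problems under regularity conditions (Bayraktar et al., 2026; Demirci et al., 2026). We know of no earlier polynomial-time approximation scheme for them in unbounded dimension.

Several of our ingredients have precedents. Sampling a few variables is the basis of approximation schemes for dense constraint satisfaction (Alon et al., 2003; Arora et al., 1999). Estimating a polynomial by keeping random variables and rescaling its monomials appears in Aaronson and Ambainis (2015). Comparing a weak channel with a rarely open one is familiar in information theory (Polyanskiy and Wu, 2017). Ben-Eliezer and Yogev (2020) use martingales to analyze sampling against an adversary who sees the sample. Control randomization also introduces random decision times, but holds the control fixed between them (Bandini et al., 2018). The new step here is a horizon-free error bound for the entire importance weight that remains valid when the actions adapt to the sample.

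## 3. Sampled-time search

### 3.1. Overview

After choosing $u_t$, the agent tosses an independent coin $\chi_t\in\{0,1\}$ with mean $\rho_t$. If $\chi_t=1$, it adds $(t,u_t)$ to a *record*. We estimate $J(z,u)$ from the observations and the record alone, by magnifying the effect of each recorded action by $1/\rho_t$.

Unrecorded actions have no effect on this estimate. A lookahead search therefore needs to branch only at recorded steps. The agent still chooses an action at every step, because it does not yet know whether that action will be recorded.

The difficulty is that the agent sees its record and could exploit the sampling errors in it. The analysis must therefore cover every *controller*: a rule that chooses $u_t$ from $z_{1:t-1}$, $\chi_{1:t-1}$ and an independent random seed. The seed may contain all the scenarios used by the estimator. Every policy is a controller. Conversely, every controller is a randomized policy, since the agent tosses the coins itself. Hence (3) applies to controllers.

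### 3.2. Reweighting sampled time steps

Formally, a record $r$ is a set of pairs $(t,a)$ with distinct times. Write

$$\delta_r(x)=\prod_{(t,a)\in r}\delta_t^a(s_{t-1},s_t),\qquad \beta_r=\prod_{(t,a)\in r}\beta_t,\qquad \rho_r=\prod_{(t,a)\in r}\rho_t.$$

Fix $0<\lambda\le1/4$ and integers $j,K\ge1$. Set $\rho_t=\min\{1,\beta_t/\lambda\}$. Before the first step, draw independent scenarios $x^1,\dots,x^K\sim q$. The estimator is

$$\hat J(z,r)=\frac1K\sum_{i=1}^KF(x^i,z)\sum_{v\subseteq r,\ |v|\le j}\frac{\delta_v(x^i)}{\rho_v}. \tag{4}$$

The inner sum is the weight $\prod_{(t,a)\in r}(1+\delta_t^a/\rho_t)$, truncated at degree $j$. It may be negative. The usual recursion for elementary symmetric polynomials computes it in $O(j|r|)$ operations.

Since $\min\{1,\beta\}\le\ln(1+2\beta)$, the expected size of the record is

$$k=\sum_t\rho_t\le\lambda^{-1}\ln\Lambda. \tag{5}$$

### 3.3. Online planning

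Let $\Phi$ be $\hat J$ clipped to $[-M,M]$. Let $\Phi_n(z,r)$ equal $\Phi(z,r)$ when $|r|\le n$, and zero otherwise. STS approximately maximizes $\mathbb E\,\Phi_n$ under $z\sim\nu$.

Let $C(t,z_{1:t-1},r)$ be the optimal expected value of $\Phi_n$ just after coin $t$ has been tossed. It is zero when $|r|>n$. Otherwise, let $\tau$ be the first time after $t$ with $\chi_\tau=1$, or $\infty$ if there is none. Bellman's equation gives

$$C(t,z_{1:t-1},r)=\mathbb E\Big[\mathbf 1_{\tau\le D}\max_{a}C\big(\tau,z_{1:\tau-1},r\cup\{(\tau,a)\}\big)+\mathbf 1_{\tau=\infty}\Phi(z,r)\Big]. \tag{6}$$

The expectation is over $\tau$ and the future observations drawn from $\nu$.

The estimate $\hat C$ is zero when $|r|>n$. Otherwise it averages $N$ fresh, independent draws of the bracket in (6), with $C$ replaced by recursive calls to $\hat C$. At step $t$, given the real observations so far and the current record $r$, STS does the following.

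1. It executes an action $u_t$ maximizing $\hat C(t,z_{1:t-1},r\cup\{(t,a)\})$ over $a$.
2. It tosses $\chi_t$ and adds $(t,u_t)$ to $r$ if $\chi_t=1$.
3. It receives $z_t$.

The search parameters are

$$n=\Big\lceil2k+\log_2\frac{8M}{\epsilon}\Big\rceil,\qquad N=\Big\lceil\frac{128\,k^2n^2M^2\ln(2|A|)}{\epsilon^2}\Big\rceil. \tag{7}$$

### 3.4. Analysis

The first theorem states that no controller can exploit the estimator. Proofs are in the Appendix.

**Theorem 1.** *Suppose that a passive importance distribution satisfies (1). Run any controller on $z\sim\nu$, and let $u$ and $r$ be its actions and final record. Then*

$$\Big(\mathbb E\big[(\hat J(z,r)-J(z,u))^2\big]\Big)^{1/2}\le\sqrt\Lambda\left(2\sqrt\lambda+2^{-j/2}+\sqrt{\frac{(D+1)^j}{K}}\right). \tag{8}$$

The three terms come from sampling time steps, truncating the weight and sampling scenarios. Only the last involves $D$, and the number of scenarios does not affect the size of the tree. No term involves the size of a policy.

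**Theorem 2.** *Suppose that $|f|\le1$ and a passive importance distribution satisfies (1). Set*

$$\lambda=\frac{\epsilon^2}{1024\Lambda},\qquad j=\lceil\log_2(1/\lambda)\rceil,\qquad K=\Big\lceil\frac{(D+1)^j}{\lambda}\Big\rceil,\qquad M=\frac{2W}{\epsilon}.$$

*Then the policy executed by STS is $\epsilon$-optimal. Its search tree has depth $O(\Lambda\epsilon^{-2}\log(2\Lambda))$, and its total running time is*

$$\left(\frac{|A|\Lambda}{\epsilon}\right)^{O(\Lambda\epsilon^{-2}\log(2\Lambda))}D^{O(\log(\Lambda/\epsilon))}. \tag{9}$$

For fixed $\Lambda$ and $\epsilon$, this is polynomial in $D$ and $|A|$. It is quasipolynomial when $\Lambda/\epsilon$ is polylogarithmic in $D$.

### 3.5. Planning with several records

The factor $\Gamma$ in $\Lambda$ grows exponentially with the total influence of the actions. Keeping several independent records, and clipping each estimate before averaging, reduces this dependence to a polynomial. This variant also works without transition densities.

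Let $q_t$ be any action-independent kernels. Let $\beta'_t\in(0,\infty]$ be a known bound on the divergence $\chi^2\big(q_t(\cdot|s)\,\|\,T_t(\cdot|s,a)\big)$ over all $s$ and $a$. Here $\chi^2(P\|Q)=\mathbb E_Q(dP/dQ-1)^2$, taken to be infinite if the density does not exist. Put

$$B=1+\sum_t\min\{1,\beta'_t\}.$$

**Theorem 3.** *Suppose that $|f|\le1$ and the observation bound in (1) holds. Suppose that we can sample from $b_0,T_t,q_t,\nu_t$ and evaluate $f,\ell_t$. Then an $\epsilon$-optimal policy can be executed in time*

$$D^{\,\mathrm{poly}(B,\ W,\ \log|A|,\ 1/\epsilon)}.$$

A step at which the action has an arbitrary effect, even a deterministic one, adds at most one to $B$.

## 4. Importance distributions

### 4.1. Systems with Gaussian noise

Consider a system in $\mathbb R^d$ controlled at intervals of length $\Delta$:

$$\begin{aligned}s_t&=s_{t-1}+\mu_t(s_{t-1})\Delta+\Sigma_t(s_{t-1})y_t,\\ y_t&=g_t(s_{t-1},u_t)\Delta+\sqrt\Delta\,\xi_t,\\ z_t&=h_t(s_t)\Delta+\sqrt\Delta\,\zeta_t.\end{aligned} \tag{10}$$

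The vectors $\xi_t,\zeta_t$ are independent standard Gaussians. The coefficients need only be measurable, and $\Sigma_t$ may be singular.

**Corollary 1.** *Suppose that $|f|\le1$, $\|g_t\|_2\le\bar g$ and $\|h_t\|_2\le\bar h$ in (10). Fix $\bar g,\bar h>0$, $|A|$, $\epsilon$ and the duration $D\Delta$. Then STS is $\epsilon$-optimal and uses a number of operations and coefficient evaluations polynomial in $D$ and in the state, noise and observation dimensions.*

*Proof.* Include $y_t$ in the state. Obtain $q$ and $\nu$ by setting $g_t=0$ and $h_t=0$. Then

$$1+\delta_t^a=\exp\big(\langle g_t,y_t\rangle-\|g_t\|^2\Delta/2\big),$$

whose second moment is $e^{\|g_t\|^2\Delta}$. The same calculation applies to $\ell_t$. We may therefore take $\beta_t=|A|(e^{\bar g^2\Delta}-1)$ and $\alpha_t=e^{\bar h^2\Delta}-1$. Bernoulli's inequality gives

$$\Lambda\le\exp\big((2|A|\bar g^2+\bar h^2)D\Delta\big).$$

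Apply Theorem 2. □

Raising the control rate thus increases the planning cost only polynomially.

Bounded $\Lambda$ does not imply that actions can be held fixed over long intervals. Let $u_t,s_t\in\{-1,1\}$, with the $s_t$ independent of mean $u_t/\sqrt D$ and no observations. Uniform $q_t$ gives $\Lambda\le e^4$. For $f=\sin\big(D^{-1/2}\sum_t(-1)^ts_t\big)$, multiplying characteristic functions shows that the value is

$$e^{-1/2}\sin\Big(\frac1D\sum_t(-1)^tu_t\Big)+o(1).$$

The optimum tends to $e^{-1/2}\sin1$, whereas every plan with $o(D)$ action changes has value $o(1)$.

### 4.2. Rare events and action costs

Rare events that the actions do not influence can be reweighted first. Suppose that $b_0=\omega_0b_0'$ and $T_t=\omega_tT_t'$, where the densities $\omega_t$ do not depend on the action. The model with $b_0'$, $T_t'$ and reward $f'=f\prod_{t\ge0}\omega_t$ has the same policy values. Luo et al. (2019) use this device in their analysis. Applied to the new model after rescaling, Theorem 2 gives error $\epsilon\sup|f'|$.

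For example, suppose that the initial state is hazardous with probability $p$, with $|f|\le1/p$ in that case and $|f|\le1$ otherwise. Sampling the hazard with probability $1/2$ gives $|f'|\le2$ and leaves $\Lambda$ unchanged. The planning cost is then independent of $p$.

Action-dependent rewards also fit the model. Suppose that the reward is $\sum_tR_t(s_{t-1},u_t)$, with $|R_t|\le\bar R_t$ and $\sum_t\bar R_t\le1$. Add a hidden flag that is raised at most once. If it is still down at step $t$, raise it with probability $\bar R_t/(2-\sum_{i<t}\bar R_i)\le\bar R_t$, and give it a random sign with mean $R_t/\bar R_t$. Let $f$ be that sign, or zero if the flag is never raised.

The flag is raised at step $t$ with probability $\bar R_t/2$, so every policy value is exactly halved. Under $q$, use a fair sign. This replaces $\beta_t$ by at most $\beta_t(1+\bar R_t)+|A|\bar R_t$, and multiplies $\Lambda$ by at most $e^{2|A|}$.

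## 5. Hard instances

The *randomized exponential time hypothesis* states that, for some $c>0$, no bounded-error randomized algorithm solves 3SAT with $n$ variables in time $O(2^{cn})$. In this section a planner is an ordinary randomized algorithm that executes an $\epsilon$-optimal policy. It receives polynomial-time programs for the model and the importance distribution. The instances have rational data, so the upper bounds above apply to them with polynomial overhead.

**Theorem 4.** *Assume the randomized exponential time hypothesis, and let $|A|=2$. There is a constant $\epsilon_0>0$ such that the following hold for every $\kappa\in(0,1)$.*

1. *For $\epsilon=\epsilon_0$, no planner runs in time $2^{O(\Lambda^{1-\kappa})}2^{D^{o(1)}}$.*
2. *No planner runs in time $2^{O(\epsilon^{-2+\kappa})}2^{D^{o(1)}}$, even with $\Lambda\le e^4$ and no observations.*
3. *For $\epsilon=\epsilon_0$, no planner runs in time $2^{O(D^{1-\kappa})}$, even with no observations and a passive distribution under which every trajectory weight is at most $8$.*

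Parts 1 and 2 match the powers of $\Lambda$ and $1/\epsilon$ in the first exponent of (9), each separately. Part 3 explains why (1) takes the worst state at each step. For evaluating one policy, this is wasteful, because a bound on trajectory weights suffices. For searching over policies, that weaker bound does not give tractability.

## 6. Discussion

STS is a complexity result. Its constants are too large for a real-time implementation as stated, and we report no experiments.

The assumption is also restrictive. Deterministic actuators or accurate sensors used at every step typically make $\Lambda$ exponential in $D$. A sensor that depends directly on the action must be modeled by storing that action in the state. Theorem 3 accommodates a bounded number of such steps in polynomial time, but not one at every step.

Two quantitative questions remain. We do not know whether the factor $D^{O(\log(\Lambda/\epsilon))}$ can be replaced by a fixed polynomial. We also do not know whether the product $\Lambda/\epsilon^2$ is necessary when both parameters grow together.

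## 7. Conclusion

A passive importance distribution with bounded $\Lambda$ makes near-optimal POMDP planning possible in polynomial time at any fixed accuracy. The planner samples time steps as well as scenarios. Its search depth is, up to a logarithmic factor, the standard sample size for evaluating a single policy. Natural next steps are to allow continual control of weak sensors and to combine sampled time steps with the heuristic search used in DESPOT.

## A. Appendix: Proofs

### A.1. Theorem 1

For a real array $c$ indexed by records, define the Hilbert norm

$$\|c\|^2=\sum_r c(r)^2/\beta_r.$$

We use the same norm for arrays indexed by the records whose times all exceed $t$. The first lemma is a form of Bessel's inequality.

**Lemma 1.** *If $F\in L^2(q)$ and $c(r)=\mathbb E_q[F\delta_r]$, then $\|c\|^2\le\mathbb E_qF^2$.*

*Proof.* Let $\mathcal F_t$ be generated by $s_0,\dots,s_t$. For a record $r$ with all times greater than $t$, put $g_t(r)=\mathbb E_q[F\delta_r|\mathcal F_t]$. Then

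$$g_{t-1}(r)=\mathbb E[g_t(r)|\mathcal F_{t-1}],\qquad g_{t-1}(r\cup\{(t,a)\})=\mathbb E[g_t(r)\delta_t^a|\mathcal F_{t-1}].$$

Since $\delta_t^a$ has conditional mean zero, the second expression is a conditional covariance. By Cauchy–Schwarz and (1),

$$\sum_a g_{t-1}(r\cup\{(t,a)\})^2\le\beta_t\,\mathrm{Var}(g_t(r)|\mathcal F_{t-1}).$$

Hence

$$g_{t-1}(r)^2+\frac1{\beta_t}\sum_a g_{t-1}(r\cup\{(t,a)\})^2\le\mathbb E[g_t(r)^2|\mathcal F_{t-1}].$$

Divide by $\beta_r$, sum over $r$ and take expectations. This gives $\mathbb E\|g_{t-1}\|^2\le\mathbb E\|g_t\|^2$. Finally, $\mathbb E\|g_D\|^2=\mathbb EF^2$ and $c=\mathbb Eg_0$, so Jensen's inequality completes the proof. □

Write $r\subseteq u$ if $u_t=a$ for every $(t,a)\in r$. Put $\theta_t=\chi_t/\rho_t$, and define

$$c[u]=\sum_{r\subseteq u}c(r),\qquad c[u,\chi]=\sum_{r\subseteq u}c(r)\prod_{(t,a)\in r}\theta_t.$$

**Lemma 2.** *Let $c$ be a fixed array, and let each $u_t$ be any function of $\chi_{1:t-1}$. Then*

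$$\mathbb E\,c[u,\chi]^2\le\Gamma\|c\|^2,\qquad \mathbb E\big(c[u,\chi]-c[u]\big)^2\le4\lambda\Gamma\|c\|^2.$$

*Proof.* An array $v$ on records with times at least $t$ splits into arrays on records with times greater than $t$:

$$v^\circ(r)=v(r),\qquad v^a(r)=v(r\cup\{(t,a)\}).$$

These satisfy $\|v\|^2=\|v^\circ\|^2+\sum_a\|v^a\|^2/\beta_t$. For every $a$,

$$\|v^\circ+v^a\|^2\le(1+2\beta_t)\Big(\|v^\circ\|^2+\frac{\|v^a\|^2}{2\beta_t}\Big)\le(1+2\beta_t)\|v\|^2-\frac{\|v^a\|^2}{2\beta_t}. \tag{11}$$

Starting from $v_0=\tilde v_0=c$, substitute the actions one at a time:

$$v_t=v_{t-1}^\circ+v_{t-1}^{u_t},\qquad \tilde v_t=\tilde v_{t-1}^\circ+\theta_t\tilde v_{t-1}^{u_t}.$$

The final arrays are the scalars $v_D=c[u]$ and $\tilde v_D=c[u,\chi]$. The error $e_t=\tilde v_t-v_t$ satisfies

$$e_t=e_{t-1}^\circ+e_{t-1}^{u_t}+(\theta_t-1)\tilde v_{t-1}^{u_t}.$$

Let $\mathbb E_t$ denote expectation given $\chi_{1:t-1}$. This conditioning fixes $u_t$. The variable $\theta_t$ still has mean $1$ and variance $1/\rho_t-1\le\lambda/\beta_t$. With $y_t=\|\tilde v_{t-1}^{u_t}\|^2/\beta_t$, inequality (11) gives

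$$\begin{aligned}\mathbb E_t\|e_t\|^2&\le(1+2\beta_t)\|e_{t-1}\|^2+\lambda y_t,\\ \mathbb E_t\|\tilde v_t\|^2&\le(1+2\beta_t)\|\tilde v_{t-1}\|^2-\tfrac12y_t+\lambda y_t\\&\le(1+2\beta_t)\|\tilde v_{t-1}\|^2-\tfrac14y_t.\end{aligned}$$

Iterating the bound on $\tilde v_t$ proves the first claim. For the second, put $\Psi_t=\|e_t\|^2+4\lambda\|\tilde v_t\|^2$. The terms in $y_t$ cancel, so $\mathbb E_t\Psi_t\le(1+2\beta_t)\Psi_{t-1}$. Since $\Psi_0=4\lambda\|c\|^2$, the claim follows. □

*Proof of Theorem 1.* For each $z$, let $c(r)=\mathbb E_{x\sim q}[F(x,z)\delta_r(x)]$. Let $\bar c$ agree with $c$ on records of size at most $j$ and vanish elsewhere. Let $\hat c$ be the empirical version of $\bar c$ computed from the $K$ scenarios. Expanding the products shows that $J=c[u]$ and $\hat J=\hat c[u,\chi]$. Therefore

$$\hat J-J=\big(\bar c[u,\chi]-\bar c[u]\big)-(c-\bar c)[u]+(\hat c-\bar c)[u,\chi]. \tag{12}$$

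Conditioning on $z$ and the seed, including the scenarios, fixes all three arrays and makes $u_t$ a function of $\chi_{1:t-1}$. Lemma 2 thus applies conditionally. Also, $\mathbb E_{z\sim\nu}F(x,z)^2\le W$ for every $x$, so Lemma 1 gives $\mathbb E\|c\|^2\le W$.

The first term of (12) has second moment at most $4\lambda\Gamma W$.

For the second term, Cauchy–Schwarz gives

$$(c-\bar c)[u]^2\le\|c\|^2\sum_{|I|>j}\prod_{t\in I}\beta_t\le\|c\|^2\,2^{-j}\Gamma,$$

where $I$ ranges over sets of times. Its second moment is at most $2^{-j}\Gamma W$.

For the third term, successive conditioning and (1) show that $\sum_r\mathbb E_q\delta_r^2/\beta_r\le1$ when $r$ ranges over the records with a given set of times. There are at most $(D+1)^j$ such sets of size at most $j$. Hence

$$\mathbb E\|\hat c-\bar c\|^2\le\frac1K\sum_{|r|\le j}\frac{\mathbb E[F^2\delta_r^2]}{\beta_r}\le\frac{W(D+1)^j}{K}.$$

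By Lemma 2, the third term has second moment at most $\Gamma W(D+1)^j/K$. Minkowski's inequality now gives (8). □

### A.2. Theorem 2

**Lemma 3.** *Let the recording probabilities have sum $k>0$. Let $\Phi(z,r)\in[-M,M]$, with $M\ge1$, be a payoff that may depend on the seed. Suppose that $|\mathbb E\,\Phi-V_\pi|\le\epsilon/4$ for every controller $\pi$ run on $z\sim\nu$. Then the search of Section 3.3, with parameters (7), is $\epsilon$-optimal. At each step it makes at most $2(|A|N)^n$ draws, and it evaluates $\Phi$ only on records of size at most $n$.*

*Proof.* We have $\mathbb E2^{|r|}=\prod_t(1+\rho_t)\le e^k$. Thus $\Pr(|r|>n)\le\epsilon/(8M)$, and every controller satisfies

$$|\mathbb E\,\Phi_n-V_\pi|\le3\epsilon/8. \tag{13}$$

Now fix the part of the seed on which $\Phi$ depends. For $\vartheta>0$, put $Q=2|A|\exp(\vartheta^2M^2/(2N))$. Consider the $|A|$ calls in one maximization, with records of size $n+1-d$. We claim that their errors $E_a=|\hat C-C|$ satisfy

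$$\mathbb E\exp\big(\vartheta\max_aE_a\big)\le Q^d. \tag{14}$$

The errors vanish for records of size greater than $n$, which settles $d=0$. For $d\ge1$, the error of one call is at most

$$|X|+\frac1N\sum_{i=1}^NY_i.$$

Here $X$ is the sampling error obtained by using exact values of $C$ in the $N$ draws. The variable $Y_i$ is the largest recursive error in draw $i$, or zero if that draw ends at a leaf.

Given the draws, convexity and induction bound the expectation of $\exp(\vartheta\sum_iY_i/N)$ by $Q^{d-1}$. Hoeffding's lemma gives $\mathbb Ee^{\vartheta|X|}\le2\exp(\vartheta^2M^2/(2N))$. Multiplying these bounds and summing over $a$ proves (14).

At the root, $d\le n$. Applying Jensen's inequality and optimizing $\vartheta$ gives, for every history,

$$\mathbb E\max_aE_a\le nM\sqrt{2\ln(2|A|)/N}.$$

For the payoff $\Phi_n$, choosing $a$ at step $t$ and continuing optimally has value

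$$(1-\rho_t)\,C(t,z_{1:t-1},r)+\rho_t\,C(t,z_{1:t-1},r\cup\{(t,a)\}).$$

The chosen action therefore loses at most $2\rho_t\max_aE_a$. Telescoping the optimal values over $t$ bounds the total expected loss by

$$2knM\sqrt{2\ln(2|A|)/N}\le\epsilon/4.$$

Average over the seed, and apply (13) both to the search and to any competing policy. The loss in the POMDP is at most $\epsilon/4+2(3\epsilon/8)=\epsilon$. The number of draws per step is at most $\sum_{i=1}^n(|A|N)^i\le2(|A|N)^n$. □

We also need a moment bound. Suppose that each $s_t$ is generated by a probability kernel chosen from the past, and that $z_t\sim\nu_t$ is then drawn independently. Successive conditioning and (1) give

$$\mathbb E\,F(x,z)^2\le W. \tag{15}$$

Taking the kernels $T_t(\cdot|\cdot,u_t)$ and applying Jensen's inequality shows that $\mathbb EJ^2\le W$ for every controller. Clipping is 1-Lipschitz and $(|J|-M)_+\le J^2/(4M)$. So any estimate $Y$ satisfies

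$$\mathbb E|\mathrm{clip}_M(Y)-J|\le\mathbb E|Y-J|+\frac{W}{4M}. \tag{16}$$

*Proof of Theorem 2.* With the stated parameters, the right side of (8) is at most $4\sqrt{\Lambda\lambda}=\epsilon/8$. Also, $W/(4M)=\epsilon/8$. Equations (3) and (16) verify the hypothesis of Lemma 3, so STS is $\epsilon$-optimal.

By (5) and (7), $n=O(\Lambda\epsilon^{-2}\log(2\Lambda))$ and $N=\mathrm{poly}(\Lambda/\epsilon,\log|A|)$. One draw, including a possible evaluation of (4), costs $O(|A|+K(D+nj))$ apart from its recursive calls. Multiplying by the number of draws and by $D$ gives (9). □

### A.3. Theorem 3

*The estimator.* Set

$$\lambda=\frac{\epsilon^2}{1024W},\qquad M=\frac{2W}{\epsilon},\qquad \rho_t=\min\Big\{1,\max\Big\{\frac{\beta'_t}{\lambda},\frac1D\Big\}\Big\}.$$

Then $k=\sum_t\rho_t$ lies in $[1,B/\lambda]$. Write $T_t^a=T_t(\cdot|\cdot,a)$. Given a record $r$, use the kernel $q_t$ at unrecorded steps and the signed kernel $q_t+(T_t^a-q_t)/\rho_t$ when $(t,a)\in r$. Let $\tilde J(z,r)$ be the integral of $F(\cdot,z)$ against the resulting signed path measure.

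To estimate $\tilde J$, simulate a path. At each recorded step, choose with equal probability between $T_t^a$ with weight $2/\rho_t$ and $q_t$ with weight $2(1-1/\rho_t)$. The product of $F$ and these weights is unbiased for $\tilde J$, and each weight has magnitude at most $2D$. Let $Y(z,r)$ be the mean of $\lceil(2D)^{2|r|}/\lambda\rceil$ independent simulations.

The agent keeps

$$G=\big\lceil(64Mk/\epsilon)^2\ln(2|A|)\big\rceil$$

records $r_1,\dots,r_G$, using independent coins $\chi_{g,t}$ with mean $\rho_t$. Define

$$\Phi=\frac1G\sum_g\mathrm{clip}_M Y(z,r_g),\qquad \phi_z(r)=\mathbb E\big[\mathrm{clip}_MY(z,r)\big],$$

where the expectation is over the simulations only. Fix a controller. For the analysis, let $r'$ be a further record of its actions, made with independent coins $\chi'_t$ that it never sees.

*The unseen record is accurate.* Condition on $z$ and $u$, and write $\mathbb E^u$ for expectation under the kernels $T_t^{u_t}$. If $\rho_t<1$, then $\beta'_t$ is finite, and we put $m_t=1-dq_t/dT_t^{u_t}$. This variable has conditional mean zero and conditional second moment at most $\beta'_t$. If $\rho_t=1$, put $m_t=0$. In both cases the signed kernel for $r'$ is

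$$\big(1+(\chi'_t/\rho_t-1)m_t\big)T_t^{u_t}.$$

Expand the product and use the independence of the coins. With $I$ ranging over nonempty sets of times at which $\rho_t<1$,

$$\mathbb E_{\chi'}\big(\tilde J(z,r')-J(z,u)\big)^2\le\sum_I\lambda^{|I|}\frac{\big(\mathbb E^u[F\prod_{t\in I}m_t]\big)^2}{\prod_{t\in I}\beta'_t}\le\lambda\,\mathbb E^uF^2.$$

The last step is Lemma 1 with one action, applied to the chain $T_t^{u_t}$ and the variables $m_t$. The proof of that lemma uses only their conditional means and second moments.

By (15), the right side has expectation at most $\lambda W$. Applying (15) to the simulated paths also gives $\mathbb E(Y(z,r')-\tilde J(z,r'))^2\le\lambda W$. From (3) and (16),

$$|\mathbb E\,\phi_z(r')-V_\pi|\le2\sqrt{\lambda W}+\frac{W}{4M}=\frac{3\epsilon}{16}. \tag{17}$$

*The visible records agree with the unseen one.* Condition on $z$. For a fixed record $v$, put

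$$\begin{aligned}d_{g,t}(v)&=\phi_z\big(r_{g,<t}\cup\{(t,u_t)\}\cup v_{>t}\big)-\phi_z\big(r_{g,<t}\cup v_{>t}\big),\\ X(v)&=\frac1G\sum_{g,t}(\chi_{g,t}-\rho_t)\,d_{g,t}(v).\end{aligned}$$

The subscripts $<t$ and $>t$ restrict the times of a record. Replace $r'$ by $r_g$ one step at a time, in increasing order. Step $t$ changes $\phi_z$ by $(\chi_{g,t}-\chi'_t)d_{g,t}(r')$, and $d_{g,t}(r')$ does not depend on $\chi'_t$. Consequently,

$$\frac1G\sum_g\phi_z(r_g)-\mathbb E_{\chi'}\phi_z(r')=\mathbb E_{\chi'}X(r'). \tag{18}$$

For fixed $v$, each $d_{g,t}(v)$ is determined before the coins at step $t$ are tossed, and has magnitude at most $2M$. A coin with mean $\rho$ satisfies $\mathbb Ee^{y(\chi-\rho)}\le e^{\rho y^2}$ for $|y|\le1$. Hence, for $0<\vartheta\le G/(2M)$,

$$\mathbb Ee^{\pm\vartheta X(v)}\le\exp(4\vartheta^2M^2k/G).$$

The set $I$ of times in $r'$ is independent of the controller's run, and it supports $|A|^{|I|}$ records. Bound $|X(r')|$ by the maximum over these records. Since $\mathbb E|I|=k\ge1$, we obtain

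$$\mathbb E|X(r')|\le\frac{k\ln(2|A|)}{\vartheta}+\frac{4\vartheta M^2k}{G}.$$

The admissible choice $\vartheta=\sqrt{G\ln(2|A|)}/(2M)$ makes this at most $4Mk\sqrt{\ln(2|A|)/G}\le\epsilon/16$. Together with (17) and (18), this proves $|\mathbb E\,\Phi-V_\pi|\le\epsilon/4$.

*The search.* Call step $t$ recorded if at least one of its $G$ coins equals one. These probabilities sum to at most $Gk$. Attach to $z_t$ an independent mark, drawn by the agent after acting, with the law of $(\chi_{g,t})_g$ conditioned to be nonzero. If the step is recorded, the mark specifies which records receive the action. Attach the randomness of the final simulations to $z_D$.

The proof of Lemma 3 applies unchanged to these enlarged observations. It gives an $\epsilon$-optimal search with $n$ and $N$ polynomial in $B,W,\log|A|,1/\epsilon$. One evaluation of $\Phi$ costs $O(GD(2D)^{2n}/\lambda)$, which gives the stated running time. □

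### A.4. Theorem 4

We use the following standard consequence of sparsification (Impagliazzo et al., 2001), the nearly linear PCP theorem (Dinur, 2007) and occurrence regularization (Feige, 1998).

*Under the randomized exponential time hypothesis, there are constants $\eta>0$ and $d$ with the following property. Consider formulas with $m$ clauses, each on three distinct variables, in which every variable occurs in exactly $d$ clauses. For every $\kappa>0$, no bounded-error algorithm running in time $2^{O(m^{1-\kappa})}$ distinguishes satisfiable formulas from those in which every assignment violates at least $\eta m$ clauses.*

In this subsection, $n=3m/d$ is the number of variables. Each reduction produces a POMDP whose optimal values in the two cases are separated by a known gap of at least $3\epsilon$. Simulating an $\epsilon$-optimal planner for $O(\epsilon^{-2})$ episodes then distinguishes the cases. Take $\epsilon_0=\eta/18$. In each construction, $q_t$ replaces the action by a fair bit.

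*Part 1.* We embed the standard clause–variable game (see Aaronson et al., 2014). The first $n$ actions are truth values. At step $t\le n$, if nothing has been stored, the hidden state stores $(t,u_t)$ with probability $1/(2n-t+1)$. Each variable is thus stored with probability $1/(2n)$.

At step $n+1$, a clause is drawn uniformly from those containing the stored variable, or from all clauses if nothing was stored. This clause is the only observation. The final three actions are stored and assign values to its variables. The reward is one if a variable was stored and these values satisfy the clause and agree with the stored value. Otherwise it is zero.

A satisfiable formula gives value $1/2$. In the other case, fix a deterministic policy. Given that a variable was stored, the clause is uniform and the stored variable is uniform within it. If the first $n$ actions violate the clause, the final answer either violates it too or disagrees with them on some variable. The value is therefore at most $(1-\eta/3)/2$. Randomized policies are mixtures of deterministic ones, so the gap is at least $\eta/6$.

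We can take $\beta_t=2/n$ for $t\le n$ and $\beta_t=2$ at the last four steps. A uniform distribution on clauses gives $W=m$. Hence $\Lambda=O(m)$ and $D=O(m)$. The proposed planner would distinguish the two cases in time $2^{O(m^{1-\kappa})}$, a contradiction.

*Part 2.* The gadget of Garey et al. (1976) replaces each clause by ten clauses of at most two literals, using one new variable. The best choice of the new variable satisfies seven of them if the original clause holds, and six otherwise. Pad the number of variables to a power of four $D=\Theta(m)$.

For $u\in\{-1,1\}^D$, the number of satisfied clauses is a multilinear polynomial

$$H(u)=H_0+H_1(u)+H_2(u),$$

where $H_i$ is homogeneous of degree $i$. Its nonconstant coefficients are bounded, and each variable occurs in $O(1)$ monomials. Its maximum is $7m$ in the satisfiable case and at most $(7-\eta)m$ in the other.

Let the states $s_t\in\{-1,1\}$ be independent with mean $u_t/\sqrt D$, and give no observations. Then $\delta_t^a=as_t/\sqrt D$, so $\beta_t=2/D$ and $\Lambda\le e^4$. Put

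$$X=\frac{H_1(s_{1:D})}{D}+\frac{H_2(s_{1:D})}{\sqrt D}.$$

Then $\mathbb E^uX=D^{-3/2}(H(u)-H_0)=O(D^{-1/2})$. Changing one state changes $X$ by $O(D^{-1/2})$. The bounded differences inequality gives $\Pr(|X-\mathbb E^uX|>y)\le2e^{-cy^2}$ for a constant $c>0$, uniformly in $u$.

Choose an integer $L=\Theta(\sqrt{\log D})$ large enough that $\mathbb E^u|X-\mathrm{clip}_LX|=O(1/D)$. Let $f=\mathrm{clip}_L(X)/L$. The optimal values differ by at least

$$\frac{\eta mD^{-3/2}-O(1/D)}{L}=\Omega\big((D\log D)^{-1/2}\big).$$

We may thus take $\epsilon^{-2}=O(m\log m)$. The proposed planner would distinguish the cases in time $2^{O(m^{1-\kappa/4})}$, a contradiction.

*Part 3.* Let $D=n$, and let the initial state be a uniformly random clause. At step $t$, the state stores $u_t$ if variable $t$ occurs in that clause. There are no observations. The reward is one if the three stored values satisfy the clause, and zero otherwise.

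The optimal value is the largest fraction of clauses that one assignment satisfies, so the gap is at least $\eta$. Along any trajectory, only three transitions depend on the action, and each has weight $0$ or $2$. Every trajectory weight is therefore at most $8$. A planner running in time $2^{O(D^{1-\kappa})}$ again gives a contradiction. □
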